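\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\sg}{\tilde{\bm{g}}}
\newcommand{\bg}{\bar{\bm{g}}}
\newcommand{\h}{\tilde{\bm{h}}}
\newcommand{\pp}{\tilde{\bm{p}}}
\newcommand{\qq}{\tilde{\bm{s}}}
\newcommand{\Jac}{\bm{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\an}{\mathrm{an}_{\mathrm{sib}}}
\DeclareMathOperator{\tr}{tr}
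\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Why Do Synthetic Gradients Help?\\
A Short Proof by Conditioning Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic gradients replace backpropagated feedback by local predictions of it.
Zhang, Tang, and Koyejo proved that, under a local sufficiency condition, oracle
predictions give a smaller gradient-estimation mean squared error than
backpropagation when the feedback is uncertain, and that no conditionally
unbiased estimator does so when it is not. We give a simpler proof of this
separation. Conditioning the backpropagation recursion on what a node and its
children observe turns it into the synthetic gradient recursion. The two halves
of the separation are then the Rao--Blackwell identity, applied in opposite
directions. The argument gives the exact gap, and it uses sufficiency only
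across single edges in one half and not at all in the other. We also shorten
the proof of the extension to approximate predictors.
\end{abstract}

\section{Introduction}

Backpropagation~\cite{rumelhart} passes each sample's terminal feedback, noise
included, to every node of a network. Synthetic
gradients~\cite{jaderberg,czarnecki} let a node send its parents a prediction
of its feedback instead, much as temporal-difference learning~\cite{sutton}
replaces a sampled return by a predicted value.

Zhang, Tang, and Koyejo~\cite{ztk} compared the two rules by the mean squared
error (MSE) of the resulting gradient estimates. Their main result is a
separation, stated in terms of an uncertainty condition $(A)$ and a sufficiency
condition $(B)$. If $(B)$ holds and $(A)$ fails, no conditionally unbiased
estimator beats backpropagation \cite[Theorem~1]{ztk}. If both hold and the
uncertainty is non-degenerate, oracle synthetic gradients are at least as good
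at every node and strictly better at some node \cite[Theorem~2]{ztk}.

Their proof, the only one we know of, starts from the synthetic gradient and
works out its properties in stages. It splits the MSE into three terms and runs
one layerwise induction for each half. For the second half, the induction gives
unbiasedness, a further computation identifies the estimator as a conditional
expectation, and two orthogonal expansions give strictness. This raises a
question:
\begin{center}
\textit{Can the separation be read directly off the backpropagation recursion?}
\end{center}

It can. We start from the true gradient, condition it on the observations of a
node and its children, and find that \emph{the result obeys the recursion that
defines the synthetic gradient}. \textbf{The paper contains the following
results.}

After fixing the model in Section~\ref{sec:setup}, we state the separation in
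Section~\ref{sec:clean}, with the exact MSE gap in each half. The advantage of
synthetic gradients follows from one line of conditioning, with no unbiasedness
lemma, no three-term decomposition, and no separate computation for strictness.
The optimality of backpropagation follows from the fact that, without $(A)$, a
node's observation determines everything downstream. Section~\ref{sec:general}
treats the approximate version \cite[Theorem~3]{ztk}, and
Section~\ref{sec:example} shows that our argument needs strictly less than
$(B)$. Our three theorems carry the same numbers as their counterparts
in~\cite{ztk}. Related work and all proofs are in the appendix. The proofs use
only elementary properties of conditional expectation and no result
of~\cite{ztk}.

\section{Problem Formulation: Two Recursions and Their Errors}\label{sec:setup}

We use the model of~\cite{ztk}, including its standing assumption that all
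random variables are square-integrable. Relations between random variables hold
almost surely.

The network is a finite directed graph with layers $V_0,\dots,V_L$, whose edges
go from one layer to the next. Nodes of $V_0$ are \emph{input} nodes, nodes of
$V_L$ are \emph{terminal}, and the rest are \emph{hidden}. We write $\pa(v)$
and $\ch(v)$ for parents and children. The input activations are random. A
non-input node $v$ has a fixed parameter $\theta_v$ and a differentiable map
$f_v$, and computes
\[
\x_v=f_v(\z_v;\theta_v)
\quad\text{from its observation}\quad
\z_v:=\bigl((\x_u)_{u\in\pa(v)},\,\xi_v\bigr).
\]
The independent noise $\xi_v$ is present only if $v$ is stochastic. For
$w\in\ch(v)$, put $\Jac_v^w:=(\partial\x_w/\partial\x_v)^\top$, and put
$\Jac_v^\theta:=(\partial\x_v/\partial\theta_v)^\top$. Thus
\emph{$\Jac_v^w$ is a function of $\z_w$, and $\Jac_v^\theta$ is a function of
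$\z_v$.}

\begin{definition}[\textbf{Propagation Rules}]
Each terminal node $v$ receives a random feedback vector $\g_v$, and we set
$\sg_v:=\g_v$ there. At a hidden node, backpropagation and synthetic gradient
propagation compute, respectively,
\begin{equation}\label{eq:rules}
\g_v=\sum_{w\in\ch(v)}\Jac_v^w\g_w,
\qquad
\sg_v=\sum_{w\in\ch(v)}\Jac_v^w
\bigl(\lambda_v^w\,\sg_w+(1-\lambda_v^w)\,\h_w\bigr).
\end{equation}
Here $\lambda_v^w\in[0,1]$ are mixing weights and $\h_w$ is the prediction made
by $w$. The \emph{oracle} prediction is $\h_w=\E[\sg_w\mid\z_w]$. The parameter
gradients are $\g_v^\theta:=\Jac_v^\theta\g_v$ and
$\sg_v^\theta:=\Jac_v^\theta\sg_v$.
\end{definition}

With oracle predictions and all weights zero, the second rule reads
\begin{equation}\label{eq:oracle}
\sg_v=\g_v\quad(v\text{ terminal}),
\qquad
\sg_v=\sum_{w\in\ch(v)}\Jac_v^w\,\E[\sg_w\mid\z_w]\quad(v\text{ hidden}).
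\end{equation}
Note that the oracle predicts the synthetic feedback $\sg_w$, which is itself
built from the predictions of later layers.

\begin{definition}[\textbf{Estimation Error}]
Given $n$ i.i.d.\ samples, indexed by $i$, the errors at a non-input node $v$
are
\[
\Delta_v^2:=\E\Bigl\|\frac1n\sum_{i=1}^n\g_{v,i}^\theta-\E\,\g_v^\theta\Bigr\|_2^2,
\qquad
\tilde\Delta_v^2:=\E\Bigl\|\frac1n\sum_{i=1}^n\sg_{v,i}^\theta-\E\,\g_v^\theta\Bigr\|_2^2.
\]
\end{definition}

To compare them we use the classical Rao--Blackwell
identity~\cite{rao,blackwell}.

\begin{lemma}\label{lem:rb}
Let $\Y=\E[\X\mid\G]$ for a $\sigma$-field $\G$, and let $\bm\mu=\E\X=\E\Y$.
If $\hat\X$ and $\hat\Y$ are means of $n$ i.i.d.\ copies of $\X$ and of $\Y$,
then
\[
\E\|\hat\X-\bm\mu\|_2^2-\E\|\hat\Y-\bm\mu\|_2^2=\frac1n\,\E\|\X-\Y\|_2^2.
\]
\end{lemma}

\section{Conditions That Separate the Two Rules}\label{sec:conditions}

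We next recall the hypotheses of~\cite{ztk}. For a non-input node $v$, the set
$\sib(v)$ consists of $v$ and all nodes that share a parent with it. Extended
ancestor sets are empty at input nodes and are otherwise given by
\begin{equation}\label{eq:an}
\an(v):=\sib(v)\cup\bigcup_{u\in\pa(\sib(v))}\an(u).
\end{equation}
For a set $U$ of nodes, write $\Z_U:=(\z_u)_{u\in U}$.

\begin{definition}[\textbf{Uncertainty and Sufficiency}]
Condition $(A)$ holds if at least one of the following does.
\begin{itemize}
\item[(A.1)] At some terminal node $v$, the feedback $\g_v$ is not almost
surely a function of $\x_v$.
\item[(A.2)] Some node is stochastic.
\item[(A.3)] Some $v\in V_l$ with $l\ge1$ has $\pa(v)\ne V_{l-1}$.
\end{itemize}
Condition $(B)$ holds if $\E[\g_v\mid\z_v,\Z_U]=\E[\g_v\mid\z_v]$ for all
non-input $v$ and all $U\subseteq\an(v)$.
\end{definition}

Each part of $(A)$ comes with a source variable $\bm\chi$: feedback noise,
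internal noise, or activations that a node does not observe. Strict improvement
is claimed when one of these sources affects a parameter gradient.

\begin{assumption}[\textbf{Non-degeneracy}]\label{as:nd}
If $(A)$ holds, then for some hidden node $v$ and some source variable
$\bm\chi$, the vectors $\E[\g_v^\theta\mid\z_v,\Z_{\ch(v)}]$ and
$\E[\g_v^\theta\mid\z_v,\Z_{\ch(v)},\bm\chi]$ differ with positive probability.
\end{assumption}

\subsection{Exact Comparisons in the Idealized Setting}\label{sec:clean}

We begin with the case of no uncertainty. Here $\sg_v^\theta$ may be any random
vector, whether or not it comes from~\eqref{eq:rules}.

\begin{theorem}\label{thm:bp}
Suppose $(A)$ fails. If $v$ is a non-input node and
$\E[\sg_v^\theta\mid\z_v]=\E[\g_v^\theta\mid\z_v]$, then
\[
\tilde\Delta_v^2-\Delta_v^2=\frac1n\,\E\|\sg_v^\theta-\g_v^\theta\|_2^2\ge0.
\]
\end{theorem}

The version in~\cite{ztk} also assumes $(B)$ and uses it in its induction. Our
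proof shows that $\g_v$ is a function of $\z_v$, so $(B)$ is automatic when
$(A)$ fails.

For the other half, define
\[
\F_v:=
\begin{cases}
\sigma(\z_v,\Z_{\ch(v)}) & \text{if $v$ is hidden},\\
\text{the $\sigma$-field of all events} & \text{if $v$ is terminal}.
\end{cases}
\]

\begin{theorem}\label{thm:sg}
Suppose $(B)$ holds, and use oracle predictions with all weights zero. Then at
every non-input node $v$,
\begin{equation}\label{eq:gap}
\sg_v^\theta=\E[\g_v^\theta\mid\F_v]
\qquad\text{and}\qquad
\Delta_v^2-\tilde\Delta_v^2=\frac1n\,\E\|\g_v^\theta-\sg_v^\theta\|_2^2\ge0.
\end{equation}
If $(A)$ and Assumption~\ref{as:nd} also hold, then
$\tilde\Delta_v^2<\Delta_v^2$ for some $v$.
\end{theorem}

The two theorems mirror each other. In the first, backpropagation is a
conditional expectation of its competitor. In the second, the competitor is a
conditional expectation of backpropagation. By~\eqref{eq:gap}, the nodes that
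gain are exactly those at which $\g_v^\theta$ is not determined by $\F_v$.

\subsection{Comparison Under Approximate Conditions}\label{sec:general}

The approximate setting of~\cite{ztk} has weights $\lambda_v^w=\lambda_v$ and
Jacobians $\Jac_v^w,\Jac_v^\theta$ of operator norm at most $J$. Condition
$(B)$ and the oracle are replaced by the bounds
\begin{equation}\label{eq:approx}
\bigl\|\E[\g_w\mid\z_w,\Z_U]-\E[\g_w\mid\z_w]\bigr\|_2\le\epsilon
\quad\text{for all }U\subseteq\an(w),
\qquad
\bigl\|\h_w-\E[\sg_w\mid\z_w]\bigr\|_2\le\epsilon',
\end{equation}
which we need at each child $w$ of a hidden node. At a hidden node $v$ we have
$\sg_v^\theta=\lambda_v\pp_v+(1-\lambda_v)\qq_v$, where
\[
\pp_v:=\Jac_v^\theta\sum_{w\in\ch(v)}\Jac_v^w\sg_w,
\qquad
\qq_v:=\Jac_v^\theta\sum_{w\in\ch(v)}\Jac_v^w\h_w .
\]
Let $\lambda_v^\star\in[0,1]$ minimize $\tilde\Delta_v^2$ with the predictions
and the other weights held fixed. Put $c_u:=0$ at terminal nodes and
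$c_u:=J\sum_{w\in\ch(u)}(1-\lambda_u+c_w)$ at hidden nodes.

\begin{theorem}\label{thm:approx}
In this setting, $\lambda_v^\star<1$ at every hidden node $v$ for which
\begin{equation}\label{eq:criterion}
\frac{\tr\Cov(\pp_v)-\tr\Cov(\qq_v)}{n}>\beta_v^2,
\qquad\text{where }\
\beta_v:=J^2(\epsilon+\epsilon')\sum_{w\in\ch(v)}(1+c_w).
\end{equation}
\end{theorem}

The statement and constants are those of~\cite{ztk}, and so is the plan of
bounding the bias layer by layer. We shorten that step by following one
seminorm per node, in place of a conditional mean for every ancestor subset.
Theorems~\ref{thm:bp} and~\ref{thm:sg} do not depend on this result.

\section{An Example Where Only Edgewise Sufficiency Holds}\label{sec:example}

The proof of Theorem~\ref{thm:sg} uses $(B)$ only through its consequence
\begin{equation}\label{eq:edge}
\E[\g_w\mid\F_v]=\E[\g_w\mid\z_w]
\qquad\text{for all hidden $v$ and all $w\in\ch(v)$}.
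\end{equation}
The theorem therefore holds with~\eqref{eq:edge} in place of $(B)$. This
hypothesis is strictly weaker, as a chain $0\to1\to2\to3$ shows.

Let $a,b,\eta$ be independent uniform signs. With all parameters equal to $1$,
take
\[
\x_0=(a,b),\quad \x_1=\theta_1a,\quad \x_2=\theta_2\x_1,\quad
\x_3=(\theta_{3,1}\x_2,\ \theta_{3,2}),\qquad \g_3=(a+\eta,\ b).
\]
Then $\z_1=(a,b)$, $\z_2=\z_3=a$, and $\g_1=\g_2=a+\eta$.
Condition~\eqref{eq:edge} holds on the edge $2\to3$ because
$\F_2=\sigma(\z_3)$, and on the edge $1\to2$ because both sides equal $a$.
Condition $(B)$ fails, since $\E[\g_3\mid\z_3]=(a,0)$ while
$\E[\g_3\mid\z_3,\z_1]=(a,b)$. At node $1$ we have $\g_1^\theta=1+a\eta$ and
$\sg_1^\theta=1$. Hence $\Delta_1^2=1/n$ and $\tilde\Delta_1^2=0$, in agreement
with~\eqref{eq:gap}.

\section{Discussion and Limitations}

The proof is short because the statement $\sg_v=\E[\g_v\mid\F_v]$ passes from
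one layer to the previous one with no other input. Unbiasedness, variance
reduction, and the equality case all follow from it.

Squared error plays no special role. By independence of the samples, the
synthetic empirical mean in Theorem~\ref{thm:sg} is the conditional expectation
of the backpropagated one, given the $n$ copies of $\F_v$. By Jensen's
inequality it is no worse under any nonnegative convex loss of the estimation
error. This includes the exponential losses behind Chernoff bounds.

Like the original, Theorem~\ref{thm:sg} takes the oracle as given and does not
count the samples needed to learn it. We have not revisited the tabular example
with learned predictors, or the experiments, in~\cite{ztk}.

\appendix
\clearpage
\begin{center}{\huge\bfseries Appendix}\end{center}

\section{Related Work}

\textbf{The Original Proof.}
The model, the conditions, and the three comparisons are due to Zhang, Tang,
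and Koyejo~\cite{ztk}. The first identity in~\eqref{eq:gap} is also theirs. It
appears midway through their Appendix~D, and the gap formula is implicit in
their strictness argument. They reach the identity by first proving
$\E[\sg_v\mid\z_v]=\E[\g_v\mid\z_v]$ in a separate induction (their Lemma~2)
and then invoking $(B)$ a second time. They convert it to an MSE bound through
their three-term Lemma~1. Our contribution is to show that the identity can be
checked directly against the defining recursion, so that neither lemma is
needed, and to prove Theorem~\ref{thm:bp} without $(B)$.

\medskip\noindent
\textbf{Bellman Recursions and Gradient Critics.}
Checking by the tower property that a conditional expectation solves a backward
recursion is a standard technique of dynamic programming~\cite{bellman}. Weber
et al.~\cite{weber} develop it for stochastic computation graphs under Markov
conditions. They also study gradient-critics, which are conditional
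expectations of gradients that can be substituted into backpropagation. Our
proof of Theorem~\ref{thm:sg} applies this technique to the $\sigma$-fields
$\F_v$, which need not be nested.

\medskip\noindent
\textbf{Rao--Blackwellization.}
Lemma~\ref{lem:rb} goes back to Rao~\cite{rao} and Blackwell~\cite{blackwell}.
It has been applied to score-function gradients~\cite{ranganath}, to
reparameterization gradients conditioned on pre-activations~\cite{lam}, and to
the comparison of value estimators~\cite{grunewalder}.

\section{Proof of Lemma~\ref{lem:rb}}

\begin{proof}
By independence, $n\,\E\|\hat\X-\bm\mu\|_2^2=\E\|\X\|_2^2-\|\bm\mu\|_2^2$, and
likewise for $\Y$. Conditioning on $\G$ gives
$\E\langle\X,\Y\rangle=\E\|\Y\|_2^2$, so the difference
$\E\|\X\|_2^2-\E\|\Y\|_2^2$ equals $\E\|\X-\Y\|_2^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bp}}

\begin{proof}
Let $v\in V_l$. Since (A.3) fails, $\z_v$ contains every activation of layer
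$l-1$. Since (A.2) fails, these determine all observations, activations, and
Jacobians in layers $l,\dots,L$. Since (A.1) fails, they determine the terminal
feedback too. So $\g_v$ and $\g_v^\theta$ are functions of $\z_v$, and
\[
\g_v^\theta=\E[\g_v^\theta\mid\z_v]=\E[\sg_v^\theta\mid\z_v].
\]
Apply Lemma~\ref{lem:rb} with $\X=\sg_v^\theta$ and $\Y=\g_v^\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sg}}

\begin{proof}
Let $v$ be hidden and $w\in\ch(v)$. By~\eqref{eq:an}, the set $\an(w)$ contains
$\sib(w)\supseteq\ch(v)$ and $\an(v)\ni v$. So $(B)$ applies at $w$ with
$U=\{v\}\cup\ch(v)$, which gives~\eqref{eq:edge}.

Put $\bg_v:=\E[\g_v\mid\F_v]$ at every non-input node. At terminal nodes
$\bg_v=\g_v$. At a hidden node, conditioning the backpropagation rule on $\F_v$
gives
\[
\bg_v
=\sum_{w\in\ch(v)}\Jac_v^w\,\E[\g_w\mid\F_v]
=\sum_{w\in\ch(v)}\Jac_v^w\,\E[\g_w\mid\z_w]
=\sum_{w\in\ch(v)}\Jac_v^w\,\E[\bg_w\mid\z_w].
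\]
The first equality holds because $\Jac_v^w$ is $\F_v$-measurable. The second
is~\eqref{eq:edge}. The third is the tower property for
$\sigma(\z_w)\subseteq\F_w$.

Thus $\bg$ satisfies the recursion~\eqref{eq:oracle}, which defines $\sg$ one
layer at a time. Hence $\sg_v=\bg_v$. Multiplying by the $\F_v$-measurable
matrix $\Jac_v^\theta$ gives $\sg_v^\theta=\E[\g_v^\theta\mid\F_v]$, and
Lemma~\ref{lem:rb} with $\X=\g_v^\theta$ and $\Y=\sg_v^\theta$
completes~\eqref{eq:gap}.

Finally, if the gap at $v$ is zero, then $\g_v^\theta=\E[\g_v^\theta\mid\F_v]$.
In that case $\E[\g_v^\theta\mid\F_v,\bm\chi]=\E[\g_v^\theta\mid\F_v]$ for every
$\bm\chi$. So the gap is positive at the node given by Assumption~\ref{as:nd}.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
For a non-input node $u$, let $\Hh_u:=\sigma(\Z_{\an(u)})$, and define the
(possibly infinite) seminorm
\[
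[\X]_u:=\esssup\bigl\|\E[\X\mid\Hh_u]\bigr\|_2 .
\]
Conditioning preserves an almost sure bound on the norm. Hence
$[\X]_u\le\esssup\|\X\|_2$, and $\|\E[\X\mid\G]\|_2\le[\X]_u$ whenever
$\G\subseteq\Hh_u$. By~\eqref{eq:an}, $\sigma(\z_u)\subseteq\Hh_u$, and
$\Hh_u\subseteq\Hh_w$ for $w\in\ch(u)$. Conditioning first on $\Hh_w$ therefore
gives $[\Jac_u^w\X]_u\le J[\X]_w$. Also $[\Jac_u^\theta\X]_u\le J[\X]_u$.

Put $\e_u:=\sg_u-\g_u$ and $\delta:=\epsilon+\epsilon'$. For a hidden node $u$
and $w\in\ch(u)$, write
\[
\h_w-\g_w
=\bigl(\h_w-\E[\sg_w\mid\z_w]\bigr)+\E[\e_w\mid\z_w]
+\bigl(\E[\g_w\mid\z_w]-\g_w\bigr).
\]
By the facts above and~\eqref{eq:approx} with $U=\an(w)$, the three terms have
seminorm $[\,\cdot\,]_w$ at most $\epsilon'$, $[\e_w]_w$, and $\epsilon$. So
$[\h_w-\g_w]_w\le\delta+[\e_w]_w$. Subtracting the two rules
in~\eqref{eq:rules} gives
\[
\e_u=\sum_{w\in\ch(u)}\Jac_u^w
\bigl(\lambda_u\e_w+(1-\lambda_u)(\h_w-\g_w)\bigr),
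\quad\text{so}\quad
[\e_u]_u\le J\sum_{w\in\ch(u)}\bigl((1-\lambda_u)\delta+[\e_w]_w\bigr).
\]
Since $\e_u=0$ at terminal nodes, backward induction gives
$[\e_u]_u\le c_u\delta$ at all non-input nodes. Consequently,
\[
\bigl\|\E\,\qq_v-\E\,\g_v^\theta\bigr\|_2
\le\Bigl[\Jac_v^\theta\sum_{w\in\ch(v)}\Jac_v^w(\h_w-\g_w)\Bigr]_v
\le J^2\delta\sum_{w\in\ch(v)}(1+c_w)=\beta_v .
\]
An MSE is the total variance plus the squared bias. So $\tilde\Delta_v^2$ is at
most $\tr\Cov(\qq_v)/n+\beta_v^2$ when $\lambda_v=0$, and at least
$\tr\Cov(\pp_v)/n$ when $\lambda_v=1$. Under~\eqref{eq:criterion} the first
number is smaller, so $\lambda_v=1$ is not a minimizer.
\end{proof}

\end{document}
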